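\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\one}{\mathbbm{1}}

\begin{document}
\title{A Short Proof of the Convergence Bound for Wireless Federated Learning with Parameter Freezing and Transmission Outage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), devices can save energy by freezing some model parameters and by skipping costly uploads. The main convergence theorem of Ouyang, Liu, and Liu bounds the resulting error, and its proof splits the bias of the aggregated gradient into four parts. In this paper, we show that no such splitting is needed. We bound a single scalar twice, once using the received gradients and once using a uniform gradient bound that the assumptions already imply. The theorem follows by averaging the two bounds, with the received and lost fractions of the data as weights. The argument gives smaller constants, relaxes the condition on the gradient growth constant from $\xi_2<1/9$ to $\xi_2<1$, and avoids an unjustified step in the original proof.
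\end{abstract}

\section{Introduction}
Federated learning (FL) trains a common model on data that stay on the participating devices \cite{mcmahan}. Over a wireless network, each round costs energy, and some uploads miss their deadline. Parameter freezing lowers the cost by suspending the updates of coordinates that have stabilized \cite{apf}. Ouyang, Liu, and Liu \cite{oll} combine freezing with power control. Their design rests on a per-round convergence bound \cite[Theorem~1]{oll}, which has one error term each for data heterogeneity, freezing, and transmission outage.

Bounds of this kind are usually derived by treating FL as gradient descent with error. Friedlander and Schmidt \cite[Eq.~(3.1)]{fs} write the error of a subsampled gradient as a missing part plus a reweighting part. Chen \emph{et al.} \cite{chen} analyze packet errors in wireless FL through the gradient error. Ren, Ni, and Tian \cite{ren} treat packet errors together with pruning for non-convex losses, and theirs is the closest predecessor of the bound in \cite{oll}.

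The only previous proof of that bound known to us, in \cite[Appendix~A]{oll}, follows the same route. It inserts the gradient that full participation would have produced and splits the bias into three parts. One part is split again, because the two aggregates have different normalizations. The four pieces are then estimated separately. Two of the estimates contain the quantity being bounded and must be absorbed into the left-hand side, which produces the factor $1/(1-9\xi_2)$.

Note that the aggregate is already an average of the received gradients, so Jensen's inequality applies to it directly. The obstacle is that the resulting estimate is divided by the received fraction of the data, which may be tiny. Our idea is to give this estimate exactly that fraction as its weight, and to give the remaining weight to a crude uniform estimate. The contributions are the following.
\begin{itemize}
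\item We prove \cite[Theorem~1]{oll} without the full-participation gradient, the comparison of normalizations, or the absorption step. No result of \cite{oll} is used.
\item The same few lines prove more. The coefficients $3$, $6$, and $9$ become $2$, $2$, and $3/(1-\xi_2)$, the factor $1/(1-9\xi_2)$ disappears, and all $\xi_2<1$ and all learning rates up to $1/L$ are allowed.
\item The global loss is not explicitly defined in \cite{oll}. We take it to be an average of the local losses, as usual, and show separately that the original bound holds for any $L$-smooth global loss satisfying the assumptions.
\end{itemize}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:conclusion} concludes. The main proof is in Appendix~A.

\section{System Model}\label{sec:model}
This section fixes the setting in which the analysis of \cite{oll} takes place.

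\subsection{Two-Timescale FL Structure}
A server and $N$ devices train a model in $\mathbb{R}^D$. Communication rounds, or slots, are grouped into frames $\mathcal{T}_k=\{kT,\dots,(k+1)T-1\}$. In slot $t$, device $n$ uses a batch of $B_n^t>0$ samples, either fixed or freshly drawn, and $F_n$ denotes its loss on that batch. Its share of the data is
\begin{align}
a_n^t=\frac{B_n^t}{B^t},\qquad B^t=\sum_{n=1}^N B_n^t .
\end{align}
The global loss $F$ is an average of the local losses. That is, for every fixed $\w$,
\begin{align}\label{eq:average}
\nabla F(\w)=\sum_{n=1}^N\theta_n\,\E[\nabla F_n(\w)],
\end{align}
where the weights $\theta_n\ge0$ sum to one and need not equal $a_n^t$. Proposition~\ref{prop:general} dispenses with \eqref{eq:average}.

Let $\w^t$ be the broadcast model, and let $\tilde{\w}_{n,\mathrm{full}}^t$ be the model that device $n$ would hold with every parameter frozen. In frame $k$, the device uses a freezing percentage $\gamma_n^k\in[0,1]$. We adopt the freezing rule analyzed in \cite[Definition~2]{oll}.

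\begin{definition}[Parameter freezing]\label{def:freeze}
The local model $\tilde{\w}_n^t$ agrees with $\tilde{\w}_{n,\mathrm{full}}^t$ on the $\lfloor\gamma_n^kD\rfloor$ coordinates where $\w^t-\tilde{\w}_{n,\mathrm{full}}^t$ is smallest in absolute value, and with $\w^t$ elsewhere.
\end{definition}

\subsection{Communication Model}
Set $\one_n^t=1$ if the upload of device $n$ arrives in time, and $\one_n^t=0$ in case of outage. The channel and the transmit power enter the bound only through these indicators. With learning rate $\eta$, the server computes
\begin{align}\label{eq:update}
\bm g^t=\frac{\sum_{n}\one_n^ta_n^t\nabla F_n(\tilde{\w}_n^t)}{\sum_{n}\one_n^ta_n^t},\qquad
\w^{t+1}=\w^t-\eta\bm g^t .
\end{align}
If nothing arrives, we set $\bm g^t=\bm 0$.

\section{Convergence Analysis}\label{sec:analysis}
We first state the assumptions and the bound, and then compare the argument with the earlier one.

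\subsection{Convergence Bound}
The four assumptions are those of \cite{oll}. They are imposed for all $n$, all $t$, and all $\bm v,\w\in\mathbb{R}^D$.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
$\|\nabla F_n(\bm v)-\nabla F_n(\w)\|\le L\|\bm v-\w\|$, where $L>0$.
\end{assumption}
\begin{assumption}[Gradient growth]\label{as:growth}
$\|\nabla F_n(\w)\|^2\le\xi_1+\xi_2\|\nabla F(\w)\|^2$, where $\xi_1,\xi_2\ge0$.
\end{assumption}
\begin{assumption}[Freezing gap]\label{as:gap}
$\|\w^t-\tilde{\w}_{n,\mathrm{full}}^t\|^2\le\sigma^2$, where $\sigma\ge0$.
\end{assumption}
\begin{assumption}[Data variance]\label{as:variance}
$\E[\|\nabla F_n(\w)-\nabla F(\w)\|^2]\le\mathcal{X}_n^2$, where $\mathcal X_n\ge0$.
\end{assumption}

As in \cite{oll}, the bounds are written for given $\one_n^t$ and $\gamma_n^k$. If these are random, our proofs give the same bounds with expectations on the terms containing them. We need two elementary facts.

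\begin{lemma}\label{lem:basic}
(a) $\|\w^t-\tilde{\w}_n^t\|^2\le\gamma_n^k\sigma^2$.

(b) If $\xi_2<1$, then $\|\nabla F\|\le R$ and $\|\nabla F_n\|\le R$ everywhere, where $R=\sqrt{\xi_1/(1-\xi_2)}$.
\end{lemma}
\begin{proof}
(a) The $m$ smallest of $D$ nonnegative numbers sum to at most $m/D$ times the total. Apply this to the squared coordinates of $\w^t-\tilde{\w}_{n,\mathrm{full}}^t$ with $m=\lfloor\gamma_n^kD\rfloor$, and use Assumption~\ref{as:gap}.

(b) Assumption~\ref{as:growth} places every $\nabla F_n(\w)$ in one ball, which then also contains their average $\nabla F(\w)$. Thus $\|\nabla F(\w)\|^2\le\xi_1+\xi_2\|\nabla F(\w)\|^2$, that is, $\|\nabla F(\w)\|\le R$. In turn, $\|\nabla F_n(\w)\|^2\le\xi_1+\xi_2R^2=R^2$.
\end{proof}

Neither fact is new. Part (a) is the contraction property of top-$k$ sparsification \cite{scj}. It appears as \cite[Lemma~1]{oll}, where it is derived by comparison with a random mask. Part (b) makes explicit a remark of Stich \cite[Section~3.3]{stich} on growth constants below one. We can now state the main result.

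\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:variance} hold with $\xi_2<1$, and let $0<\eta\le1/L$. For every $t\in\mathcal{T}_k$,
\begin{align}\label{eq:strong}
&\E[\|\nabla F(\w^t)\|^2]\nonumber\\
&\le\frac2\eta\,\E[F(\w^t)-F(\w^{t+1})]
+\underbrace{2\sum_{n=1}^Na_n^t\mathcal{X}_n^2}_{\text{heterogeneity}}\nonumber\\
&\quad+\underbrace{2L^2\sigma^2\sum_{n=1}^N\one_n^ta_n^t\gamma_n^k}_{\text{freezing}}
+\underbrace{\frac{3\xi_1}{1-\xi_2}\sum_{n=1}^N(1-\one_n^t)a_n^t}_{\text{outage}} .
\end{align}
In particular, if $\eta=1/L$ and $\xi_2<1/9$, then
\begin{align}\label{eq:original}
&(1-9\xi_2)\,\E[\|\nabla F(\w^t)\|^2]\nonumber\\
&\le2L\,\E[F(\w^t)-F(\w^{t+1})]+3\sum_{n=1}^Na_n^t\mathcal{X}_n^2\nonumber\\
&\quad+6L^2\sigma^2\sum_{n=1}^N\one_n^ta_n^t\gamma_n^k
+9\xi_1\sum_{n=1}^N(1-\one_n^t)a_n^t .
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~A.
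\end{proof}

Dividing \eqref{eq:original} by $1-9\xi_2$ gives exactly \cite[Theorem~1]{oll}. The conditions $\eta=1/L$ and $\xi_2<1/9$ are implicit in that statement: its proof sets $\eta=1/L$ and divides by $1-9\xi_2$ as a positive number. A bound over many frames with random outages follows at once.

\begin{corollary}\label{cor:long}
In the setting of \eqref{eq:strong}, let the freezing percentages be given, let $q_n^t=\Pr\{\one_n^t=0\}$, and suppose that $F\ge F^*$. Then
\begin{align}
&\frac1{KT}\sum_{t=0}^{KT-1}\E[\|\nabla F(\w^t)\|^2]
\le\frac{2\,\E[F(\w^0)-F^*]}{\eta KT}\nonumber\\
&\quad+\frac1{KT}\sum_{k=0}^{K-1}\sum_{t\in\mathcal{T}_k}\sum_{n=1}^Na_n^t
\Big[2\mathcal{X}_n^2+2L^2\sigma^2(1-q_n^t)\gamma_n^k\nonumber\\
&\hspace{4.6cm}+\frac{3\xi_1q_n^t}{1-\xi_2}\Big].
\end{align}
\end{corollary}
\begin{proof}
Use $\E[\one_n^t]=1-q_n^t$ in \eqref{eq:strong} and sum over $t$. The loss differences telescope.
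\end{proof}

\subsection{Comparison with the Earlier Proof}
In \cite{oll}, the outage term is assembled from the missing gradients and from the correction for the change of normalization. To estimate that correction, step $(b_4)$ of \cite[Appendix~A]{oll} uses
\begin{align}\label{eq:twopoint}
\E[\|\nabla F_n(\tilde{\w}_n^t)\|^2]\le\xi_1+\xi_2\E[\|\nabla F(\w^t)\|^2].
\end{align}
Such a two-point condition is assumed in \cite{ren}, but it does not follow from Assumption~\ref{as:growth}, which has the same point on both sides. For example, $F_n(w)=F(w)=-\cos w$ satisfies Assumption~\ref{as:growth} with $0<\xi_2<1/9$ and $\xi_1=1-\xi_2$. Yet at $w^t=0$ and $\tilde w_n^t=\pi/2$, inequality \eqref{eq:twopoint} reads $1\le1-\xi_2$. Our proof never forms the correction, so it does not need \eqref{eq:twopoint}. The outage term is just the lost fraction of the data times $3R^2$.

Besides Assumptions~\ref{as:smooth}--\ref{as:variance}, the proof in \cite{oll} uses the $L$-smoothness of $F$, which \eqref{eq:average} supplies. One could instead postulate this smoothness and leave $F$ otherwise unspecified. Our method covers that reading as well, with a different uniform estimate.

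\begin{proposition}\label{prop:general}
Replace \eqref{eq:average} by the requirement that $\nabla F$ be $L$-Lipschitz. Under Assumptions~\ref{as:smooth}--\ref{as:variance}, with $\eta=1/L$ and $\xi_2<1/9$, inequality \eqref{eq:original} still holds.
\end{proposition}
\begin{proof}
The proof is given in Appendix~B.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have obtained the convergence bound of \cite{oll} as a weighted average of two elementary estimates of one scalar. The received data account for the heterogeneity and freezing terms, and the lost data account for the outage term. This replaces the four-part decomposition of the gradient bias and yields a stronger inequality under weaker conditions on $\xi_2$ and $\eta$.

\appendix
\subsection{Proof of Theorem~\ref{thm:main}}
Fix $t\in\mathcal{T}_k$ and drop the superscripts $t$ and $k$. Write
\begin{gather*}
\mathcal S=\{n:\one_n=1\},\qquad \rho=\sum_{n\notin\mathcal S}a_n,\\
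\bm G=\nabla F(\w),\qquad \delta_n=\|\bm G-\nabla F_n(\w)\|.
\end{gather*}
We bound the scalar
\begin{align}
\Phi=\|\bm G\|^2+\frac2\eta\big[F(\w-\eta\bm g)-F(\w)\big]
\end{align}
in two ways.

First, Lemma~\ref{lem:basic}(b) shows that $F$ is $R$-Lipschitz and that $\|\bm G\|,\|\bm g\|\le R$. Hence
\begin{align}\label{eq:coarse}
\Phi\le R^2+2R\|\bm g\|\le3R^2 .
\end{align}

Second, $\nabla F$ is $L$-Lipschitz by \eqref{eq:average} and Assumption~\ref{as:smooth}. Integrating it along the step gives the standard descent inequality (cf.\ \cite[Eq.~(2.3)]{fs} and \cite{as}),
\begin{align}\label{eq:descent}
\Phi\le\|\bm G\|^2-2\langle\bm G,\bm g\rangle+L\eta\|\bm g\|^2\le\|\bm G-\bm g\|^2 .
\end{align}
By \eqref{eq:update}, $\bm g$ is the average of the received gradients with weights $a_n/(1-\rho)$. Therefore
\begin{align}\label{eq:fine}
(1-\rho)\Phi
&\overset{(a)}{\le}\sum_{n\in\mathcal S}a_n\|\bm G-\nabla F_n(\tilde{\w}_n)\|^2\nonumber\\
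&\overset{(b)}{\le}\sum_{n\in\mathcal S}a_n\big(\delta_n+L\sigma\sqrt{\gamma_n}\big)^2,
\end{align}
where $(a)$ uses \eqref{eq:descent} and Jensen's inequality, and $(b)$ uses the triangle inequality, Assumption~\ref{as:smooth}, and Lemma~\ref{lem:basic}(a). If $\mathcal S$ is empty, \eqref{eq:fine} reads $0\le0$.

Adding $\rho$ times \eqref{eq:coarse} to \eqref{eq:fine} and using $(x+y)^2\le2x^2+2y^2$, we get
\begin{align}
\Phi\le2\sum_{n=1}^Na_n\delta_n^2+2L^2\sigma^2\sum_{n\in\mathcal S}a_n\gamma_n+3R^2\rho .
\end{align}
Since $\E[\delta_n^2]\le\mathcal X_n^2$ by Assumption~\ref{as:variance}, taking expectations proves \eqref{eq:strong}.

Finally, let $\eta=1/L$ and $\xi_2<1/9$, so that $3/(1-\xi_2)<9$. Then the left-hand side of \eqref{eq:original} is at most that of \eqref{eq:strong}, and its right-hand side is at least that of \eqref{eq:strong}. This proves \eqref{eq:original}.\hfill$\square$

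\subsection{Proof of Proposition~\ref{prop:general}}
We keep the notation of Appendix~A. Inequalities \eqref{eq:descent} and \eqref{eq:fine} remain valid, so only \eqref{eq:coarse} needs a substitute.

For a fixed $\bm v$, take expectations in $\|\nabla F(\bm v)\|\le\|\nabla F_n(\bm v)\|+\|\nabla F(\bm v)-\nabla F_n(\bm v)\|$. Assumptions~\ref{as:growth} and~\ref{as:variance} give the deterministic inequality
\begin{align}\label{eq:pointwise}
\|\nabla F(\bm v)\|\le\sqrt{\xi_1+\xi_2\|\nabla F(\bm v)\|^2}+\mathcal X_n
\end{align}
for all $\bm v$ and $n$. In particular, $\nabla F$ is bounded, so the expectations below are finite.

Let $M$ be the largest value of $\|\nabla F\|$ at the points $\w,\tilde{\w}_1,\dots,\tilde{\w}_N$, and let $r=\sqrt{\xi_1+\xi_2M^2}$. Then $\|\bm G\|\le M$, Assumption~\ref{as:growth} gives $\|\bm g\|\le r$, and \eqref{eq:pointwise} gives $M\le r+\mathcal X_n$. Put $\Psi=\Phi-9\xi_2\|\bm G\|^2$. By \eqref{eq:descent}, for every $n$,
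\begin{align}\label{eq:coarse2}
\Psi&\le(1-9\xi_2)M^2+2Mr+r^2\nonumber\\
&=(M+r)^2-9r^2+9\xi_1\nonumber\\
&\le(\mathcal X_n+2r)^2-9r^2+9\xi_1
\le\tfrac95\mathcal X_n^2+9\xi_1,
\end{align}
where the last step is $(2\mathcal X_n-5r)^2\ge0$.

Multiply \eqref{eq:coarse2} by $a_n$, sum over $n\notin\mathcal S$, and add \eqref{eq:fine}. Since $\Psi\le\Phi$ and $(x+y)^2\le\frac65x^2+6y^2$, we obtain
\begin{align}
\Psi\le\sum_{n=1}^Na_n\big(\tfrac65\delta_n^2+\tfrac95\mathcal X_n^2\big)
+6L^2\sigma^2\sum_{n\in\mathcal S}a_n\gamma_n+9\xi_1\rho .
\end{align}
Taking expectations and using $\E[\delta_n^2]\le\mathcal X_n^2$ proves \eqref{eq:original}.\hfill$\square$

\end{document}
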